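# An Exponential Gap Between Bounded-Gain Probabilistic Data Association and Bayes Filtering of Zero-Mean Signals in White-Noise Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tracking of a target whose signal hops among $M$ white-noise channels with mean dwell time $\tau$. The state is a stationary diffusion, either smooth on a torus or stable and linear. The signal is scalar, with mean zero and signal-to-noise ratio $\rho$. Yang and Mehta proposed the *probabilistic data association-feedback particle filter (PDA-FPF)* for this clutter model. We prove a lower bound for every filter that has the same feedback structure and whose gains are bounded and Lipschitz with constant $\Gamma$. If $\tau\to\infty$ and $\tau\le M^{c/(\Gamma^2+\rho)}$, where $c>0$ depends on the model, such a filter is asymptotically no better than the prior mean, uniformly in time. The Bayes filter attains the clutter-free error as soon as $\tau/\log M\to\infty$. The gap also holds for the linear PDA-FPF, so the PDA-FPF is not exact in either model. On the torus, a construction shows that the exponent has the right order in $\rho$ for the task of identifying the target's channel.

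## I. Introduction

Data association is needed whenever a sensor reports several observations of which at most one comes from the target, as in radar, sonar and robot navigation. A probabilistic data association (PDA) filter [1], [2] handles this with two coupled components:

(i) An *association filter* scores each observation against a prediction and turns the scores into weights.

(ii) A *state filter* takes in each observation in proportion to its weight and supplies the prediction.

The classical state filter is a Kalman filter. Yang and Mehta [3], following their work with Huang [4], replaced it by a feedback particle filter [5] in a continuous-time model with white-noise clutter. They presented the resulting PDA-FPF as exact in the limit of infinitely many particles. This raises the question of how much can be gained by improving the state filter while keeping the structure (i)–(ii).

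Earlier performance studies concern particular algorithms. Li and Bar-Shalom [6] approximate the track life of the discrete-time PDA filter, and Kropfreiter et al. [7] analyze track coalescence. Boyen and Koller [8] bound from above the error of filters that neglect posterior dependence. McCulloch and Nahum [9] use renormalization and simulation to describe the failure of misspecified trackers on sensor arrays. The exact filtering equations for a state coupled to a Markov mode are given by Yang, Blom and Mehta [10], and they use a separate prediction for each mode. We know of no earlier lower bound that separates the PDA structure itself from the Bayes filter.

In this paper, we prove such a bound in the clutter model of [3]. It applies to filters of the form

$$
\begin{aligned}
\mathrm d[\text{Score of } m]&=[\text{Common prediction}]\cdot \mathrm d[\text{Observation } m],\\
\mathrm d[\text{State}]&=[\text{Dynamics}]\,\mathrm dt+\sum_m[\text{Weight of } m]\cdot[\text{Gain}]\cdot \mathrm d[\text{Observation } m].
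\end{aligned}
$$

The filter state may be infinite-dimensional. The target is a stationary diffusion, either smooth on a torus or stable and linear, and its scalar signal has mean zero. There are three results.

(i) Suppose the gains are bounded and Lipschitz with constant $\Gamma$. For large dwell times up to $M^{c/(\Gamma^2+\rho)}$, the filter puts vanishing weight on the correct channel and does not improve on the prior mean (Theorem III.2). A polynomial bound also holds for the linear PDA-FPF, whose prediction is unbounded (Theorem III.3).

(ii) The Bayes filter needs a dwell time of order $\log M$ only. We find its exact limiting error at that scale (Theorem IV.1).

(iii) On the torus, a specially designed filter in the class finds the correct channel once $\tau\ge M^{c'}$, for any $c'>1/(1+\sigma^2)$. Here $\sigma^2$ is proportional to $\rho$ (Theorem IV.2).

The mechanism behind the lower bound is as follows. While the target's channel has a small weight, the prediction is nearly independent of the target's recent motion. The target's score then has no drift, and differs from a clutter score only by a constant factor in variance. It must nevertheless overtake polynomially many clutter scores, and this takes polynomial time.

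Removing one channel's signal and comparing the two runs is an idea borrowed from the cavity method [11]. The count of high clutter scores is that of the random energy model [12]. The logarithmic scale in (ii) is familiar from orthogonal signalling [13] and from the filtering of slowly switching chains [14].

Sec. II reviews the model and the PDA-FPF. Sec. III gives the lower bound, and Sec. IV gives the two positive results and an example. The proofs are in the Appendix.

## II. Preliminaries: The PDA-FPF

### A. Model, assumptions and notation

We use the single-target model of [3], with scalar channels:

$$\mathrm dX_t=a(X_t)\,\mathrm dt+\mathrm dB_t,\tag{1}$$

$$\mathrm dZ^m_t=1_{[A_t=m]}\,h(X_t)\,\mathrm dt+\mathrm dW^m_t,\qquad m=1,\dots,M.\tag{2}$$

Here $B,W^1,\dots,W^M$ are standard Wiener processes. The association $A_t\in\{0,\dots,M\}$ starts from the uniform law and jumps to each other value at rate $q$. These processes and $X_0$ are mutually independent.

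Equivalently, $A_t$ is *redrawn* uniformly at time $0$ and at the points of a Poisson process of rate $(M+1)q$. The *dwell time* is $\tau:=1/((M+1)q)$.

The state starts from its invariant law $\pi$. Its generator is $\mathcal L$ and its semigroup is $P_u$. We write $h=\sqrt\rho\,h_0$, where $\rho>0$, and assume

$$\pi(h_0)=0,\qquad \pi(h_0^2)=1.$$

The quantity to be estimated is $f(X_t)$, with prior variance $V_0:=\mathrm{Var}_\pi f$. Two cases are considered.

**(P)** The state lies on the torus $\mathbb T^d$, and $a,h,f$ are smooth.

**(L)** The state lies in $\mathbb R^d$, $a(x)=Fx$ with $F$ Hurwitz, $h(x)=Hx$, and $f$ is linear.

In both cases there is $\gamma>0$, depending only on $a$, such that for $\varphi\in\{h_0,f-\pi(f)\}$,

$$|\nabla P_u\varphi|\le C_\varphi e^{-\gamma u},\qquad |P_u\varphi(x)|\le C_\varphi(1+|x|)e^{-\gamma u}.\tag{3}$$

In case (L) this follows from $P_u\varphi(x)=\varphi(e^{uF}x)$. In case (P) it is the standard exponential ergodicity of an elliptic diffusion, and $|x|$ is omitted. In that case the Poisson equation $-\mathcal L\psi=\varphi$ also has a smooth solution for every smooth $\varphi$ with $\pi(\varphi)=0$.

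### B. The filter of Yang and Mehta

Given weights $\beta_t=(\beta^0_t,\dots,\beta_t^M)$ in the probability simplex, set

$$\mathrm dY_t:=\sum_{m=1}^M\beta^m_t\,\mathrm dZ^m_t,\qquad \omega_t:=\sum_{m=1}^M(\beta^m_t)^2 .$$

The association filter with prediction $g_t$ and mixing rate $\lambda_t\ge0$ is

$$
\mathrm d\beta^m_t=\lambda_t\Big(\frac1{M+1}-\beta^m_t\Big)\mathrm dt+\beta^m_tg_t\Big[1_{[m\ge1]}(\mathrm dZ^m_t-\beta^m_tg_t\,\mathrm dt)-(\mathrm dY_t-\omega_tg_t\,\mathrm dt)\Big].\tag{4}
$$

The PDA-FPF takes $\lambda_t=1/\tau$ and $g_t=p_t(h)$, where $p_t$ is the law of the particle population. It is shown in [3, Appendix C] that this law solves

$$\mathrm dp_t=\mathcal L^\dagger p_t\,\mathrm dt+(h-g_t)\,p_t\,(\mathrm dY_t-\nu_tg_t\,\mathrm dt),\qquad \nu_t=1-\beta^0_t.\tag{5}$$

We take (4)–(5), started from $\pi$ and uniform weights, as the definition of the PDA-FPF. Its estimate is $p_t(f)$.

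*Remark 1.* Equation (5) uses the innovations $\mathrm dZ^m_t-g_t\,\mathrm dt$. Using $\mathrm dZ^m_t-\beta^m_tg_t\,\mathrm dt$ instead gives $\nu_t=\omega_t$. Every statement below about the PDA-FPF holds for both choices.

## III. Lower Bound for Filters with the PDA Structure

### A. The class of filters

A *PDA-type filter with gain bound $\Gamma\ge1$* has a state $U_t=(\xi_t,\beta_t)$, where $\xi_t$ lies in a separable Hilbert space $\mathbb H$. The weights solve (4), and

$$
\begin{gathered}
\mathrm d\xi_t=\big(\mathcal D\xi_t+b_t(U_t)\big)\mathrm dt+\sum_{m=1}^M\beta^m_t\,\mathsf K^m_t(U_t)\,\mathrm dZ^m_t+\mathrm d\eta_t,\\
g_t=G_t(U_t),\qquad \lambda_t=Q_t(U_t),\qquad \hat f_t=\Phi_t(U_t).
\end{gathered}\tag{6}
$$

The coefficients are measurable in $t$. With the norm $|U|^2=|\xi|^2+\sum_m(\beta^m)^2$, they satisfy three conditions.

(i) The operator $\mathcal D$ generates a strongly continuous semigroup with $\|e^{t\mathcal D}\|\le e^{\Gamma^2t}$. The drift $b_t$ is $\Gamma^2$-Lipschitz, and $b_t(0,\beta)$ is bounded.

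(ii) The maps $\mathsf K^m_t$ and $G_t$ are bounded by $\Gamma$ and $\Gamma$-Lipschitz. The map $Q_t$ takes values in $[0,\Gamma^2]$ and is $\Gamma^2$-Lipschitz. The output map $\Phi_t$ is $\Gamma_f$-Lipschitz.

(iii) The noise $\eta$ is an $\mathbb H$-valued Wiener process, and $U_0$ is square integrable. They are independent of each other and of $(X,A,W)$.

Solutions are understood in the mild sense [15, Ch. 7]. The space $\mathbb H$ and all coefficients may depend on $M$, $\tau$ and the model.

**Lemma III.1.** *In case (P), with $\tau\ge1$, the PDA-FPF is a PDA-type filter with $\Gamma^2\le C(1+\rho)$. Here $C$ depends only on $(a,h_0)$, and $\Gamma_f$ depends only on $f$.*

Appendix A contains the proof.

### B. Polynomial dwell time is necessary

**Theorem III.2.** *Consider case (P) or (L). There are constants $C=C(a,h_0)$ and $C_f=C_f(a,h_0,f)$ with the following property. If $\tau\ge2$ and*

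$$M\ge\tau^{\,C(\Gamma^2+\rho)},$$

*then every PDA-type filter with gain bound $\Gamma$ satisfies, for all $t\ge0$,*

$$\mathsf E\,\beta^{A_t}_t\le \frac C\tau,\qquad \mathsf E|f(X_t)-\hat f_t|^2\ge V_0-C_f(1+\Gamma_f)\,\tau^{-1/3}.\tag{7}$$

The proof occupies Appendices B–D. The constants do not depend on the dimension of $\mathbb H$ or on the initial state of the filter.

*Remark 2.* The zero-mean assumption is used in an essential way. If $\pi(h)\ne0$, a constant prediction already gives the target's score a linear drift. The Lipschitz assumption excludes hard assignment rules. The theorem makes no claim about discrete-time Poisson clutter, where observations carry no persistent channel labels.

### C. Example: Linear case

In case (L), the law $p_t$ is Gaussian and $g_t=H\mu_t$. Its mean and covariance solve [3, Sec. III-E]

$$
\begin{aligned}
\mathrm d\mu_t&=F\mu_t\,\mathrm dt+\Sigma_tH^T(\mathrm dY_t-\nu_tH\mu_t\,\mathrm dt),\\
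\dot\Sigma_t&=F\Sigma_t+\Sigma_tF^T+I_d-\omega_t\Sigma_tH^TH\Sigma_t ,
\end{aligned}\tag{8}
$$

with $\mu_0=0$ and $\Sigma_0$ the covariance of $\pi$. The prediction is unbounded, so this filter needs a separate statement.

**Theorem III.3.** *In case (L), there is $C=C(F,H)$ such that, if $\tau\ge2$ and $M\ge\tau^C$, the linear PDA-FPF satisfies, for all $t\ge0$,*

$$\mathsf E\,\beta^{A_t}_t\le C/\tau,\qquad \mathsf E|f(X_t)-f(\mu_t)|^2\ge V_0-C_f\,\tau^{-1/3},$$

*where $C_f=C_f(F,H,f)$.*

Appendix E contains the proof.

## IV. Dwell Times That Suffice

### A. The Bayes filter

Extend $X$ to negative times, and let $\mathrm dZ^\circ_t=h(X_t)\,\mathrm dt+\mathrm dW^\circ_t$ be a clutter-free observation. Let $\mathcal Z^\circ_t$ be generated by its increments up to time $t$. Define the clutter-free error and the information rate by

$$V_1:=\mathsf E\,\mathrm{Var}\big(f(X_0)\mid\mathcal Z^\circ_0\big),\qquad I:=\tfrac12\,\mathsf E\big(\mathsf E[h(X_0)\mid\mathcal Z^\circ_0]\big)^2 .$$

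We have $I>0$, because $\mathsf E[h(X_0)(Z^\circ_0-Z^\circ_{-u})]\sim\rho u$ as $u\downarrow0$. Let $V^*$ be the limit, as $t\to\infty$, of the mean-square error of the Bayes filter for (1)–(2). It exists by stationarity.

**Theorem IV.1.** *Fix a model in case (P) or (L). Let $M,\tau\to\infty$ with $\log M/(I\tau)\to\alpha\in[0,\infty]$. Then*

$$V^*\longrightarrow e^{-\alpha}V_1+(1-e^{-\alpha})V_0 .$$

Appendix F contains the proof. The factor $e^{-\alpha}$ is the limiting probability that the current association is older than $(\log M)/I$.

*Remark 3.* Take $f=h$, so that $V_0-V_1=2I>0$, and take $\tau=(\log M)^2$. The Bayes error tends to $V_1$, while the error of the PDA-FPF is at least $V_0-o(1)$. Hence (5) does not describe the posterior, in either case (P) or case (L).

The calculation in [3] that leads from the particle equations to (5) is not at issue. The derivation of the same equation for the posterior replaces the conditional expectation of a product by a product of conditional expectations. That step fails because $X_t$ and $A_t$ are dependent given the observations.

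### B. A PDA-type filter with polynomial dwell time

In case (P), let $-\mathcal L\psi=h$ and set

$$\sigma^2:=\pi(|\nabla\psi|^2)=2\int_0^\infty\pi(h\,P_uh)\,\mathrm du .$$

Then $\sigma^2=\rho\sigma_0^2$, where $\sigma_0>0$ depends only on $(a,h_0)$.

**Theorem IV.2.** *In case (P), let $c>1/(1+\sigma^2)$ and $\delta>0$. For all sufficiently large $M$, there is a PDA-type filter with $\mathbb H=\mathbb R^2$ and $\Gamma=2$ such that, for every $\tau\ge M^c$,*

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathsf E\,\beta_t^{A_t}\,\mathrm dt\ge1-\delta .$$

The filter is constructed in Appendix G. It resets the weights, applies a small constant prediction, and tests whether the combined observation $Y$ carries the signal. It repeats this until the test succeeds.

For a fixed gain bound $\Gamma\ge2$, Theorems III.2 and IV.2 place the critical exponent for association between $1/(C(\Gamma^2+\rho))$ and $1/(1+\sigma_0^2\rho)$. Both bounds are of order $1/(1+\rho)$.

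### C. Example: Phase tracking

Let $X$ be Brownian motion on the circle, $h(x)=\sqrt{2\rho}\cos x$ and $f(x)=\cos x$. Then $V_0=1/2$ and $\sigma^2=4\rho$.

The estimate $(Z^\circ_0-Z^\circ_{-u})/(u\sqrt{2\rho})$ has mean-square error at most $u/2+1/(2\rho u)$. Taking $u=\rho^{-1/2}$ gives $V_1\le\rho^{-1/2}$.

Let $\tau=(\log M)^2$ and $M\to\infty$. The limiting Bayes error is at most $\rho^{-1/2}$. The error of the PDA-FPF is at least $1/2-o(1)$, and the same is true of every PDA-type filter with fixed $\Gamma$ and $\Gamma_f$. The ratio of the two errors can therefore be made arbitrarily large.

## V. Conclusion

For the zero-mean signals considered here, a PDA-type filter with a fixed gain bound needs a dwell time polynomial in $M$, whereas the Bayes filter needs a logarithmic one. No change to the state filter within this class removes the gap. The exact equations [10] avoid it by scoring each hypothesis against its own prediction.

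Two questions remain open. We have found the order of the optimal exponent on the torus, but not its constant. We have also not shown that the PDA-FPF itself succeeds at some polynomial dwell time.

## Appendix

Unless stated otherwise, $C$ depends only on $(a,h_0)$ and may change from line to line.

### A. Proof of Lemma III.1

Let $\mathbb H$ be the Sobolev space $H^{-l}(\mathbb T^d)$, for an integer $l>d/2$. The probability measures form a bounded closed convex subset of $\mathbb H$. Multiplication by $h_0$ is bounded on $\mathbb H$, and the standard energy estimate gives $\|e^{t\mathcal L^\dagger}\|\le e^{Ct}$. On probability measures, put

$$G=p(h),\quad \mathsf K^m=\mathsf K:=(h-p(h))p,\quad b=-\nu\,G\,\mathsf K,\quad Q=1/\tau,\quad\Phi=p(f).$$

Extend these maps to $\mathbb H$ by the nearest-point projection. With $\mathcal D=\mathcal L^\dagger$ and $\eta=0$, they satisfy the required bounds for $\Gamma^2=C(1+\rho)$.

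It remains to check that the solution $\xi$ of the extended system is probability-valued. Regard $\beta$ and $g$ as given. The Feynman–Kac formula gives a positive solution of

$$\mathrm d\tilde p=\mathcal L^\dagger\tilde p\,\mathrm dt+h\tilde p\,\big(\mathrm dY-(\nu-\omega)g\,\mathrm dt\big),\qquad\tilde p_0=\pi .$$

Its normalization solves

$$\mathrm dp=\mathcal L^\dagger p\,\mathrm dt+\mathsf K(p)\big(\mathrm dY-[(\nu-\omega)g+\omega G(p)]\,\mathrm dt\big).$$

The process $\xi$ solves the same Lipschitz equation, so $\xi=p$. ∎

### B. A channel of small weight has little influence

Write $S:=\Gamma^2+\rho$ and condition on the path of $A$. For $s\ge0$, let $U^s$ be the filter state when the term $h(X_t)\,\mathrm dt$ is deleted from (2) after time $s$, with all noises unchanged. Let $g^s$ and $\hat f^s$ be its prediction and output. For $\epsilon>0$, put

$$\theta_s:=\inf\{r\ge s:\beta^{A_r}_r\ge\epsilon\}.$$

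**Lemma B.1.** *For a PDA-type filter and $t\ge s$, with $\Xi_{s,t}:=CS(t-s)$,*

$$\mathsf E\big[1_{[t<\theta_s]}\,e^{-\Xi_{s,t}}\,|U_t-U^s_t|^2\big]\le\epsilon^2.\tag{9}$$

*Proof.* Let $e_m$ be the $m$th coordinate vector. In the joint system (4), (6), the coefficient of $\mathrm dZ^m$ is

$$\mathsf c^m(U)=\beta^m\big(\mathsf K^m(U),\;G(U)(e_m-\beta)\big).$$

The vector in parentheses is bounded by $C\Gamma$ and is $C\Gamma$-Lipschitz. Since $\sum_m(\beta^m)^2\le1$,

$$|\mathsf c^m(U)|\le C\Gamma\beta^m,\qquad\sum_m|\mathsf c^m(U)-\mathsf c^m(U')|^2\le C\Gamma^2|U-U'|^2 .$$

The drift of $\beta$ is

$$Q\Big(\frac{\mathbf 1}{M+1}-\beta\Big)+G^2\Big(\omega\beta-\sum_{m\ge1}(\beta^m)^2e_m\Big),$$

which is $C\Gamma^2$-Lipschitz. None of these constants depends on $M$.

The equations for $U$ and $U^s$ differ only by the drift $1_{[A_r\ne0]}\mathsf c^{A_r}(U_r)h(X_r)$. Before $\theta_s$, its norm is at most $C\Gamma\epsilon|h(X_r)|$, and $\mathsf Eh(X_r)^2=\rho$.

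Let $D(t):=\mathsf E[1_{[t<\theta_s]}|U_t-U^s_t|^2]$ and subtract the two mild equations. Apply the Itô isometry to the stochastic integrals, and Cauchy–Schwarz with weight $e^{-S(t-r)}$ to the drift. This gives

$$D(t)\le CS\int_s^te^{3S(t-r)}\big(D(r)+\epsilon^2\big)\,\mathrm dr .$$

Gronwall's inequality, applied to $e^{-3S(t-s)}(D(t)+\epsilon^2)$, proves (9). ∎

### C. A delayed prediction does not find the target

Let $T\ge3$ be an integer and $L:=\gamma^{-1}\log T$. Define the filtration

$$\mathcal H_t:=\sigma\big(W_r,\eta_r:\ r\le t;\ \ B_r:\ r\le(t-L)^+\big).$$

It sees the target's motion with delay $L$.

**Lemma C.1.** *Suppose that $A_t\equiv1$, that $X_0$ and $\beta_0$ are deterministic, and that $\beta$ solves (4) for adapted $g$ and $\lambda\ge0$. Let $\mathcal J\subset\{2,\dots,M\}$ be a set of $k\ge1$ channels with $\beta^j_0\ge\beta^1_0$. Let $\tilde g$ be progressively measurable for $(\mathcal H_t)$ and bounded by $R\ge1$.*

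*Outside an event of probability $C/T$, the following holds. If*

$$|P_uh(X_r)|\le Re^{-\gamma u}\qquad\text{for all }u\ge0,\ 0\le r\le T,\tag{10}$$

*then every $t\le T$ with $\int_0^t(g_r-\tilde g_r)^2\,\mathrm dr\le1/T$ satisfies*

$$\beta^1_t\le k^{-1}\,T^{C(1+\rho)}e^{CR^2}.$$

*Proof.* Define the scores and their common clock by

$$\ell^m_t:=\int_0^tg_r\,\mathrm dZ^m_r,\qquad v_t:=\int_0^tg_r^2\,\mathrm dr .$$

*Step 1: Weights in terms of scores.* Regard (4) as a linear equation for $\beta^m$ with source $\lambda/(M+1)$. For $m\ge1$, the semimartingale that multiplies $\beta^m$ has quadratic variation $\int g^2(1-2\beta^m+\omega)\,\mathrm dr$. Its stochastic exponential is therefore

$$E^m_t=\exp\big(\ell^m_t-v_t/2+z_t\big),\qquad z_t:=-\int_0^tg\,\mathrm dY+\int_0^t\big(\tfrac12\omega g^2-\lambda\big)\mathrm dr .$$

For $m=0$ it is $E_t^0=e^{z_t}$. Variation of constants gives

$$\beta^m_t=E^m_t\beta^m_0+\int_0^t\frac{E^m_t}{E^m_s}\,\frac{\lambda_s}{M+1}\,\mathrm ds.\tag{11}$$

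Compare (11) for $m=1$ with its sum over $\mathcal J$, term by term. Since $\beta^j_0\ge\beta_0^1$ and $\sum_{j\in\mathcal J}\beta^j_t\le1$,

$$\beta^1_t\le\sup_{s\le t}\frac{\exp(\ell^1_t-\ell^1_s)}{\sum_{j\in\mathcal J}\exp(\ell^j_t-\ell^j_s)}.\tag{12}$$

*Step 2: The target's score.* By (3),

$$\kappa:=1+\Big(\int_0^\infty\|\nabla P_uh\|_\infty\,\mathrm du\Big)^2\le C(1+\rho).$$

Fix integers $0\le i<i'\le T$ and let $\varphi=\tilde g\,1_{[i,i']}$. Itô's formula gives

$$h(X_r)=P_{r\wedge L}h\big(X_{(r-L)^+}\big)+\int_{(r-L)^+}^r\nabla P_{r-u}h(X_u)\cdot\mathrm dB_u .$$

Under (10), the first term contributes at most $R^2(1+\gamma^{-1})$ to $\int\varphi\,\mathrm dZ^1$.

The process $B$ is a Brownian motion for $(\mathcal H_{u+L})_{u\ge0}$. In this filtration, $\varphi_r$ is measurable at time $u=(r-L)^+$, so it can be moved inside the stochastic integral. By the stochastic Fubini theorem, the rest of $\int\varphi\,\mathrm dZ^1$ equals

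$$N=\int\varphi_r\,\mathrm dW^1_r+\int\Psi_u\cdot\mathrm dB_u,\qquad\Psi_u:=\int_u^{u+L}\varphi_r\nabla P_{r-u}h(X_u)\,\mathrm dr .$$

The variable $\Psi_u$ is $\mathcal H_{u+L}$-measurable. Thus $N$ is the final value of the continuous $(\mathcal H_t)$-martingale

$$\int_0^t\varphi\,\mathrm dW^1+\int_0^{(t-L)^+}\Psi\cdot\mathrm dB .$$

The two parts are orthogonal. By Young's convolution inequality, the total quadratic variation is at most $\kappa\|\varphi\|_2^2$.

Let $y_0^2:=8\kappa\log T$. For $n=1,\dots,T$, the exponential martingale inequality gives

$$\mathsf P\big\{N\ge y_0R\sqrt n,\ \|\varphi\|_2^2\le nR^2\big\}\le e^{-y_0^2/(2\kappa)}=T^{-4}.$$

A union bound over $(i,i',n)$ shows that $N\le y_0(\|\varphi\|_2+R)$ for all $i<i'$, outside probability $1/T$.

We next pass to arbitrary endpoints. Outside probability $2/T$, we have $|\int_i^r\tilde g\,\mathrm dW^1|\le2R\sqrt{\log T}$ for all integers $i<T$ and all $r\in[i,i+1]$. Under (10), the drift over a unit interval is at most $R^2$.

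Finally, we replace $\tilde g$ by $g$. By Doob's inequality, outside probability $1/T$, the integral $\int_0^r(g-\tilde g)\,\mathrm dW^1$ stays in $[-1,1]$ as long as its quadratic variation is at most $1/T$. For $t$ as in the lemma, we also have

$$\int_0^t|g-\tilde g|\,|h(X)|\,\mathrm dr\le R,\qquad\|\tilde g\|_{L^2[s,t]}\le\sqrt{v_t-v_s}+1 .$$

Set $y^2:=C(\kappa\log T+R^2)$ with $C$ large. Together, these estimates give

$$\ell^1_t-\ell^1_s\le y\sqrt{v_t-v_s}+y^2\qquad\text{for all }s\le t.\tag{13}$$

For such $t$ we also have $v_t\le\bar v:=\lceil2R^2T+2\rceil$.

*Step 3: The clutter scores.* The local martingales $\ell^j$, $j\in\mathcal J$, have zero cross-variations and the same quadratic variation $v$. Knight's theorem [16, Ch. V] gives independent Brownian motions $\mathcal B^j$, on an enlarged space if necessary, with $\ell^j_t=\mathcal B^j(v_t)$.

For integers $0\le i\le i'\le\bar v$, call $j$ *good* for $(i,i')$ if

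$$\mathcal B^j(i')-\mathcal B^j(i)\ge y\sqrt{i'-i}$$

and $\mathcal B^j$ has oscillation at most $1$ on each of $[(i-1)^+,i]$ and $[i',i'+1]$. These events are independent over $j$, and each has probability at least $p_0:=e^{-Cy^2}$.

By Chebyshev's inequality, every pair has at least $kp_0/2$ good indices, outside probability $4(\bar v+1)^2/(kp_0)$. This is at most $1/T$ if $k\ge e^{C'y^2}$, for a suitable constant $C'$. For smaller $k$, the conclusion of the lemma follows from $\beta^1_t\le1$.

Given $v\le v'\le\bar v$, take $i=\lceil v\rceil$ and $i'=\max(i,\lfloor v'\rfloor)$. Then $v'-v\le i'-i+2$, so every good index satisfies

$$\mathcal B^j(v')-\mathcal B^j(v)\ge y\sqrt{i'-i}-2\ge y\sqrt{v'-v}-4y.\tag{14}$$

This holds for all $v\le v'\le\bar v$ simultaneously. It therefore applies to $v=v_s$ and $v'=v_t$, however the clock depends on the $\mathcal B^j$.

Substituting (13) and (14) in (12) gives $\beta^1_t\le2e^{y^2+4y}/(kp_0)$, which proves the lemma. ∎

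### D. Proof of Theorem III.2

Set

$$T=\lceil\tau^2\rceil,\qquad L=\gamma^{-1}\log T,\qquad k=\lceil\sqrt M\rceil,\qquad\epsilon=M^{-1/4}.$$

By choosing the constant in the hypothesis, we may assume $M\ge T^{C_1S}$ with $C_1$ as large as needed.

Fix $t$ and condition on the redraw times. Let $t_0\le t$ be the last redraw up to time $t$. Outside probability $e^{-\tau}\le C/T$, we have $t\le t_0+T$. Redraws after $t$ do not affect the quantities in (7), so we suppress them.

The value $A_{t_0}$ is uniform and independent of $\beta_{t_0}$. Hence, outside probability $(k+1)/(M+1)\le1/T$, it is nonzero and at least $k$ other channels have weight at least $\beta^{A_{t_0}}_{t_0}$.

*The good event.* Let $s_j:=t_0+jL$ and $R^2:=CS\log T$. Let $\mathcal E$ be the event that:

(a) $|g_r|\le R$ and $|P_uh(X_r)|\le Re^{-\gamma u}$, for all $r\in[t_0,t_0+T]$ and $u\ge0$;

(b) $\Xi_{s,s+2L}\le CS\log T$, for $s=(t-L)^+$ and for every $s=s_j\le t_0+T$.

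For suitable constants,

$$\mathsf P(\mathcal E^c)\le C/T.\tag{15}$$

Indeed, (b) and the bound on $g$ hold surely. The remaining bound follows from (3). In case (L) it also uses the Gaussian maximal estimate $\sup_{[t_0,t_0+T]}|X_r|^2\le C\log T$, which holds outside probability $C/T$.

*The weight of the target.* For $r\in[s_j,s_{j+1})$, let $\tilde g_r$ be $g^s_r$ with $s=s_{(j-1)^+}$, clipped to $[-R,R]$. Given the past at $t_0$, this variable depends on the target's motion only up to time $\max(t_0,r-L)$. It is therefore a delayed prediction in the sense of Lemma C.1, with the time origin moved to $t_0$.

On $\mathcal E$, clipping does not increase the distance to $g_r$. Write $\theta:=\theta_{t_0}$. Since $r-s\le2L$, estimate (9) gives

$$\mathsf E\Big[1_{\mathcal E}\int_{t_0}^{\theta\wedge(t_0+T)}(g_r-\tilde g_r)^2\,\mathrm dr\Big]\le CS\,T^{1+CS}\epsilon^2\le T^{-2}.$$

By Markov's inequality and (15), outside probability $C/T$ the event $\mathcal E$ holds and the integral is at most $1/T$. Apply Lemma C.1 conditionally on the past at $t_0$. Outside a further event of probability $C/T$,

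$$\beta^{A_r}_r\le T^{CS}/k<\epsilon\qquad\text{for }t_0\le r\le\theta\wedge(t_0+T).$$

If $\theta$ is finite, the weight at time $\theta$ is at least $\epsilon$, by continuity. Hence $\theta>t_0+T\ge t$. It follows that $\mathsf E\beta^{A_t}_t\le\epsilon+C/T\le C/\tau$.

*The estimation error.* Let $s:=(t-L)^+$, and let $\mathcal G$ be the event that $\mathcal E$ holds, $t_0\le s$ and $\theta>t$. Averaging over the redraw times gives

$$\mathsf P(\mathcal G^c)\le C/T+L/\tau\le C\tau^{-1}\log\tau .$$

By (9), $\mathsf E[1_{\mathcal G}|\hat f_t-\hat f^s_t|]\le\Gamma_f\,\epsilon\,T^{CS}\le\Gamma_f/\tau$.

Let $[\cdot]$ denote clipping to $[-w,w]$, where $w=\tau^{1/4}$. The variable $\hat f^s_t$ is independent of $X_t$ given $X_s$. If $s=0$, it is independent of $X$ altogether. In either case, by (3),

$$\mathsf E\big|f(X_t)-[\hat f^s_t]\big|^2\ge V_0-\mathrm{Var}_\pi(P_Lf)\ge V_0-C_fT^{-2}.$$

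Clipping $f(X_t)$ as well lowers the left side by at most $4\pi(f^4)/w^2$. Since clipping is a contraction,

$$
\begin{aligned}
\mathsf E|f(X_t)-\hat f_t|^2&\ge\mathsf E\big|[f(X_t)]-[\hat f^s_t]\big|^2-4w\,\mathsf E\big|[\hat f_t]-[\hat f_t^s]\big|\\
&\ge V_0-C_f\tau^{-1/2}-4w\big(\Gamma_f/\tau+2w\,\mathsf P(\mathcal G^c)\big).
\end{aligned}
$$

This gives the second bound in (7). ∎

### E. Proof of Theorem III.3

In this section constants depend on $(F,H)$, and $S=1$. Take $U=(\mu,\Sigma,\beta)$, so that the prediction and the output are Lipschitz in $U$. Appendix D uses the filter only through this Lipschitz property, (4), (9) and (15). It therefore suffices to prove (9) and (15) for a suitable nondecreasing $\Xi_{s,\cdot}$.

Since $0\le\omega_t\le1$, Riccati comparison gives $\Sigma_-\le\Sigma_t\le\Sigma_0$. Here $\Sigma_->0$ is the steady-state Kalman–Bucy covariance. The same bounds hold for each run $U^s$. Define

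$$\Xi_{s,t}:=C\int_s^t\big(1+|X_r|^2+|\mu_r|^2+|\mu^s_r|^2\big)\,\mathrm dr .$$

*Proof of (9).* Write $\Delta=U-U^s$. From (4), (8) and the coefficient formulas in Appendix B:

(i) The drifts differ by at most $C(1+|\mu|^2+|\mu^s|^2)|\Delta|$.

(ii) The squared differences of the coefficients of $\mathrm dW^m$ sum to at most $C(1+|\mu|^2)|\Delta|^2$.

(iii) Before $\theta_s$, the deleted signal term is at most $C\epsilon(1+|\mu|)|X|$.

By Itô's formula, $e^{-\Xi_{s,t}}(|\Delta_t|^2+\epsilon^2)$, stopped at $\theta_s$, is a nonnegative local supermartingale. Its initial value is $\epsilon^2$, which proves (9).

*Proof of (15).* From (8),

$$\mathrm d(\mu^T\Sigma^{-1}\mu)=\big[-|\Sigma^{-1}\mu|^2+(\omega-2\nu)(H\mu)^2+\omega H\Sigma H^T\big]\mathrm dt+2H\mu\,\mathrm dY .$$

Both choices of $\nu$ satisfy $\nu\ge\omega$, and the drift of $Y$ is at most $|HX|$ in absolute value. Let $F^T\Pi+\Pi F=-I_d$, and put

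$$\mathcal V:=\mu^T\Sigma^{-1}\mu+C_2X^T\Pi X .$$

For large $C_2$, there are $c_0>0$ and a local martingale $N$ with

$$\mathrm d\mathcal V\le(C-2c_0\mathcal V)\,\mathrm dt+\mathrm dN,\qquad\mathrm d\langle N\rangle\le C\mathcal V\,\mathrm dt .$$

For small $\delta>0$, the drift of $e^{\delta\mathcal V}$ is thus at most $\delta(C-c_0\mathcal V)e^{\delta\mathcal V}$, and $\mathsf Ee^{\delta\mathcal V_0}<\infty$. This drift is at most $C'-e^{\delta\mathcal V}$, which rules out explosion and gives $\sup_t\mathsf Ee^{\delta\mathcal V_t}\le C$. Moreover,

$$\exp\Big(\delta\mathcal V_t+\delta c_0\int_s^t\mathcal V_r\,\mathrm dr-\delta C(t-s)\Big),\qquad t\ge s,$$

is a supermartingale. By the maximal inequality, for each $s$,

$$\sup_{[s,s+2L]}\mathcal V+\int_s^{s+2L}\mathcal V_r\,\mathrm dr\le C\log T$$

outside probability $T^{-2}$. The same argument applies to the run $U^s$. A union bound over the at most $CT$ relevant values of $s$, together with (3), proves (15). ∎

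### F. Proof of Theorem IV.1

Assume $\pi(f)=0$. Work with the stationary two-sided model and estimate $f(X_0)$. Realize the observations as

$$\mathrm dZ^m=1_{[A=m]}\,\mathrm dZ^\circ+1_{[A\ne m]}\,\mathrm dW^m .$$

The time since the last redraw is exponential with mean $\tau$.

Let $\Lambda$ be the density, relative to Wiener measure, of the increments of $Z^\circ$ over an interval of length $u$. It may be taken unconditionally, or conditionally on the earlier increments. In both cases,

$$u^{-1}\log\Lambda(Z^\circ)\to I\quad\text{in probability as }u\to\infty.\tag{16}$$

To see this, use the likelihood formula [17, Ch. 7]:

$$\log\Lambda(Z^\circ)=\int\hat h\,(\mathrm dZ^\circ-\hat h\,\mathrm dr)+\tfrac12\int\hat h^2\,\mathrm dr,$$

where $\hat h$ is the corresponding causal estimate of $h(X)$. The first term is $O(\sqrt u)$ in $L^2$. In the conditional case $\hat h$ is stationary and ergodic, which gives (16). In the unconditional case, $\hat h$ approaches the stationary estimate in $L^2$ by martingale convergence.

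*Lower bound.* Reveal the redraw times, and let the last one be $-u$. The conditional error is always at least $V_1$, since $Z^\circ$ may also be revealed. Fix $\delta\in(0,1)$ and suppose that

$$\sqrt\tau\le u\le(1-\delta)(\log M)/I .$$

Reveal also the history $\mathcal P$ of $A$ and of the increments of $Z^\circ$ and $W$, strictly before $-u$. Take $\Lambda$ conditionally on $\mathcal P$. Put $\bar f:=\mathsf E[f(X_0)\mid\mathcal P]$. For a path $z$ of increments on $[-u,0]$, put

$$e(z):=\mathsf E[f(X_0)\mid\mathcal P,\ Z^\circ=z]-\bar f .$$

The posterior mean is

$$f^*=\bar f+\frac{\sum_m\Lambda(Z^m)\,e(Z^m)}{1+\sum_m\Lambda(Z^m)} .$$

Let $\mathsf E_0$ refer to the law under which the channels on $[-u,0]$ are independent Wiener processes, independent of $\mathcal P$. The true law has density $(1+\sum_m\Lambda(Z^m))/(M+1)$ with respect to it. Hence

$$\mathsf E|f^*-\bar f|=\mathsf E_0\Big|\frac1{M+1}\sum_m\Lambda(Z^m)\,e(Z^m)\Big| .$$

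Given $\mathcal P$, the summands are independent and centered under $\mathsf E_0$. Split each according to whether $\Lambda\le M^{1-\delta/2}$, and center the two parts. Bound the first part in $L^2$ and the second in $L^1$, using $\mathsf Ee(Z^\circ)^2\le V_0$. This gives

$$\mathsf E|f^*-\bar f|\le\sqrt{V_0}\Big(M^{-\delta/4}+2\,\mathsf P\{\Lambda(Z^\circ)>M^{1-\delta/2}\}^{1/2}\Big).$$

By (16), this tends to zero uniformly in the stated range of $u$. Also $\mathsf E\bar f^2\le\pi((P_uf)^2)\to0$ and $\mathsf E(f^*)^4\le\pi(f^4)$. Thus $\mathsf E(f^*)^2\to0$, and the conditional error tends to $V_0$. Averaging over $u$,

$$\liminf V^*\ge V_0-e^{-(1-\delta)\alpha}(V_0-V_1).$$

*Upper bound.* Since $V^*\le V_0$, we may assume $\alpha<\infty$. Choose a bounded function $\tilde f$ of the increments of $Z^\circ$ on a fixed interval $[-w_0,0]$, with mean-square error at most $V_1+\delta$. Let

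$$w=(1+2\delta)(\log M)/I,\qquad w'=\sqrt{\log M}.$$

Using unconditional likelihood ratios, form the following estimate.

(i) Select the channel $\hat m$ with the largest likelihood ratio on $[-w'-w,-w']$.

(ii) Accept it if its likelihood ratio on $[-w',0]$ exceeds $w'$.

(iii) If it is accepted, apply $\tilde f$ to that channel. Otherwise output $0$.

Let $\mathcal S:=\{\hat m=A_{-w'}\}$. Suppose that there is no redraw in the selection interval and that $A\ne0$ there. By (16), the target's ratio exceeds $M^{1+\delta}$ with probability tending to one. By Markov's inequality, the probability that some clutter ratio does so is at most $M^{-\delta}$. Hence

$$\mathsf P(\mathcal S)\ge e^{-(1+2\delta)\alpha}-o(1).$$

With probability tending to one, there is no redraw in $[-w',0]$. A correct selection is then rejected with vanishing probability, by (16). An incorrect selection presents fresh Wiener increments, and is accepted with probability at most $1/w'$. The estimate therefore equals $1_{\mathcal S}\tilde f(Z^\circ)$ outside an event of vanishing probability. Its error is

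$$V_0-\mathsf E\big[1_{\mathcal S}\{f(X_0)^2-(f(X_0)-\tilde f(Z^\circ))^2\}\big]+o(1).$$

The event $\mathcal S$ is determined by the past at $-w'$. Given that past, the expression in braces has conditional mean $P_{w'-w_0}\varphi(X_{-w'})$, for a fixed $\varphi\in L^1(\pi)$. This converges in $L^1$ to $\pi(\varphi)\ge V_0-V_1-\delta$. Thus

$$\limsup V^*\le V_0-e^{-(1+2\delta)\alpha}(V_0-V_1)+\delta .$$

Letting $\delta\to0$ in both bounds completes the proof. ∎

### G. Proof of Theorem IV.2

It suffices to prove the bound $1-5\delta$ for $\delta<1/5$. Choose $\varepsilon>0$ such that

$$\frac{(1+3\varepsilon)^2}{1+\sigma^2}+2\varepsilon<\min(c,1),\tag{17}$$

and let $n:=M^\varepsilon$. In this section constants may also depend on $\rho$, $\delta$ and $\varepsilon$.

*The filter.* Let $u$ be the smooth solution of $(1-\mathcal L)u=h$, and put

$$J:=\pi(uh)=\pi(u^2)+\tfrac12\pi(|\nabla u|^2)>0 .$$

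Let $\chi$ equal $1$ below $J(1-3\delta)^2$, equal $0$ above $J(1-2\delta)^2$, and be linear in between.

Divide time into cycles. Each consists of a *reset* phase of length $n$, a *probe* phase of length $n$, and a *test* phase of length $n^2$. The weights start uniform, and $\xi=(\phi,\zeta)$ starts at zero. With $\mathrm{sat}$ denoting clipping to $[-1,1]$, set

$$
\begin{aligned}
\mathrm d\phi&=-\phi\,\mathrm dt+\mathrm dY,&
\mathrm d\zeta&=1_{\rm test}\big(-n^{-1}\zeta\,\mathrm dt+\mathrm{sat}(\phi/\sqrt n)\,\mathrm dY\big),\\
\lambda&=1_{\rm reset}\,\chi(\zeta/\sqrt n),&
g&=1_{\rm probe}\,\chi(\zeta/\sqrt n)\sqrt{2(\log M)/n}.
\end{aligned}
$$

For large $M$, this is a PDA-type filter with $\Gamma=2$. The weights are constant during a test phase. The gate $\chi(\zeta/\sqrt n)$ is constant during the following reset and probe phases.

*The test measures the target's weight.* Condition on the path of $A$. The process $Y$ has bounded drift and $\mathrm d\langle Y\rangle\le\mathrm dt$. Hence $\|\phi_t\|_{L^l}\le C_l$ and $\|\zeta_t\|_{L^l}\le C_ln$, for all $t$ and all $l<\infty$.

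Consider a test phase that ends at time $t_2$ and contains no redraw. Let $w:=1_{[A\ne0]}\beta^A$, so that $\mathrm dY=w\,h(X)\,\mathrm dt+\mathrm dN$ for a martingale $N$ orthogonal to $B$. Then

$$\mathrm d(\phi\,u(X))=(-\phi h+w\,uh)(X)\,\mathrm dt+u(X)\,\mathrm dN+\phi\nabla u(X)\cdot\mathrm dB .$$

Solve $-\mathcal L\psi_1=uh-J$ and put $\Theta:=-w\phi\,u(X)-w^2\psi_1(X)$. It follows that

$$\phi\,\mathrm dY=Jw^2\,\mathrm dt+\mathrm d\Theta+\mathrm dN',$$

where $N'$ is a martingale. Both $\Theta$ and $\mathrm d\langle N'\rangle/\mathrm dt$ have bounded moments of all orders.

Integrate this identity over the phase against $n^{-1}e^{-(t_2-r)/n}$. This kernel has mass $1-e^{-n}$, supremum and total variation at most $1/n$, and $L^2$ norm at most $n^{-1/2}$. Saturation changes $\phi$ by at most $\phi^2/\sqrt n$, and the initial value of $\zeta$ is damped by $e^{-n}$. Integration by parts and the Burkholder inequality give

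$$\big\|\zeta_{t_2}/\sqrt n-Jw^2\big\|_{L^l}\le C_l\,n^{-1/2}.\tag{18}$$

Say that a cycle ends *locked* if $w\ge1-\delta$ at its end. Say that it ends *lost* if $A\ne0$ and $w\le1-4\delta$ at its end. Apply (18) with $l$ large. Outside probability $e_M=O(M^{-2}+n^2/\tau)$, three statements hold:

(i) There is no redraw in this cycle or the next.

(ii) If the cycle ends locked, the gate is $0$, so the next cycle also ends locked.

(iii) If the cycle ends lost, the gate is $1$.

*A probe succeeds with polynomial probability.* Condition on the past at the start of a cycle, and suppose that $A\ne0$ and the gate is $1$. Condition also on there being no redraw in the cycle, which has probability at least $1/2$.

After the reset, all weights are within a factor $2$ of one another. By (11), the probe multiplies the weight of channel $m\ge1$, relative to that of hypothesis $0$, by

$$\exp(g\,\Delta Z^m-\log M),$$

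where $\Delta Z^m$ is the increment over the probe. Including the factor $1$ for hypothesis $0$, the factors of the $M$ false hypotheses have total mean $M$. Their sum is therefore at most $2M$ with probability at least $1/2$, independently of the target's channel. Suppose in addition that

$$\Delta Z^A\ge(1+\varepsilon)\sqrt{2n\log M}.\tag{19}$$

Then the target's factor is at least $M^{1+2\varepsilon}$, and its weight is at least $1-4M^{-2\varepsilon}$. For large $M$, the cycle ends locked.

To bound the probability of (19), measure time from the start of the probe. With $-\mathcal L\psi=h$,

$$\Delta Z^A=N''_n+O(1),\qquad N''_t:=\int_0^t\mathrm dW^A+\int_0^t\nabla\psi(X)\cdot\mathrm dB .$$

A further Poisson equation writes $\langle N''\rangle_n-(1+\sigma^2)n$ as $O(1)$ plus a martingale with bounded integrand. This difference is at most $n^{2/3}$ in absolute value, outside probability $O(M^{-2})$, uniformly in the initial state.

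Write $N''=\mathcal B(\langle N''\rangle)$ for a Brownian motion $\mathcal B$. The Brownian maximal inequality then gives

$$\big|N''_n-\mathcal B\big((1+\sigma^2)n\big)\big|\le\sqrt n$$

outside probability $O(M^{-2})$. For large $M$, the probability of (19) is thus at least

$$\mathsf P\Big\{\mathcal B\big((1+\sigma^2)n\big)\ge(1+2\varepsilon)\sqrt{2n\log M}\Big\}-O(M^{-2})=M^{-(1+2\varepsilon)^2/(1+\sigma^2)-o(1)} .$$

Hence the cycle ends locked with conditional probability at least $p_M:=M^{-(1+3\varepsilon)^2/(1+\sigma^2)}$.

*Averaging over cycles.* Let $x_j$ and $y_j$ be the probabilities that cycle $j$ ends locked and lost, respectively. We have shown that

$$x_{j+1}\ge(x_j-e_M)+p_M(y_j-e_M).$$

Summing over $j$ gives

$$\limsup_{l\to\infty}\frac1l\sum_{j=1}^ly_j\le\frac{2e_M}{p_M}.$$

By (17), the right side tends to zero as $M\to\infty$, uniformly in $\tau\ge M^c$.

Test phases occupy a fraction $1-o(1)$ of the time. Apart from redraws and the event $A=0$, the target's weight exceeds $1-4\delta$ throughout the test phase of every cycle that does not end lost. The time average in the theorem is therefore at least $1-4\delta-o(1)$. ∎
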